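\documentclass[twocolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\At}{\bar{\mathbf{A}}_{\tau}}
\newcommand{\Ath}{\bar{\mathbf{A}}_{\theta}}
\allowdisplaybreaks

\begin{document}

\title{Training Overhead of Hierarchically-Sparse Massive MIMO Channel Estimation: A Proof Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wunder, Stefanatos, Flinth, Roth and Caire showed that hierarchical thresholding estimates multiuser wideband massive MIMO channels from few randomly chosen subcarriers and antennas. The hard part of their theorem is the restricted isometry property (RIP) of subsampled Fourier matrices, which they import from the literature. We give a short, self-contained proof of the whole theorem, with the same overhead and success probability. Earlier proofs of the RIP approximate the squared moduli of the Fourier coefficients. We represent them exactly, as expectations of a two-stage estimator built from random columns. The RIP then follows from one union bound and linearity of expectation, without nets, chaining or symmetrization. The argument shows that $O(\varepsilon^{-2}s(\log^{2}(2s)\log n+\beta))$ of $n$ rows give distortion $\varepsilon$ on all $s$-sparse vectors, except with probability $e^{-\beta}$. Only the classical inequalities of Hoeffding and Maclaurin are quoted.
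\end{abstract}

\begin{IEEEkeywords}
massive MIMO, channel estimation, training overhead, hierarchical sparsity, restricted isometry, unbiased estimation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{base} station with many antennas and a wide band has far more channel coefficients to learn than it can afford to measure. Few propagation paths are present, however, and they are grouped by angle, user and delay. Wunder \emph{et al.} \cite[Theorem 9]{W} turned this hierarchical sparsity into a bound on the training overhead. Their bound shows that, with enough antennas, the number of pilot subcarriers need not grow with the number of active users or paths. This paper proves their theorem by elementary means.

\subsection{Related Work}

The proof in \cite{W} combines three results. Two are deterministic: a convergence bound for hierarchical thresholding \cite{Roth16}, modeled on \cite{Foucart} and \cite[Theorem 6.18]{FR}, and an isometry bound for Kronecker products \cite{Roth18}. The third, which carries the difficulty, is the restricted isometry property (RIP) of random rows of a Fourier matrix \cite[Theorem 12.31]{FR}.

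That result goes back to Cand\`es and Tao \cite{CT} and to Rudelson and Vershynin \cite{RV}. Its proof in \cite{FR} uses symmetrization, Dudley's entropy integral, covering number estimates, and a concentration inequality for suprema of empirical processes. Dirksen \cite{Dirksen} shortened this route with a tail bound for generic chaining.

Bourgain \cite{Bourgain} and Haviv and Regev \cite{HR} chain by hand, using Chernoff bounds; see also \cite{BDJR}. The work closest to ours is \cite{HR}. It approximates the squared moduli of the Fourier coefficients to relative accuracy $\varepsilon$ and tracks the rows on which the approximation fails. This costs a factor $\varepsilon^{-4}$ in the number of rows. A second analysis, with a doubly indexed family of truncated increments, lowers the factor to $\varepsilon^{-2}$ up to logarithms.

Recently, Burstein, Iosevich and Krause \cite{BIK} showed that $O(s\log(2s)\log(2en/s))$ rows suffice at fixed distortion, with polynomially small failure probability. In that regime their count is smaller than ours. They build an approximation on a geometric grid by entropic mirror descent and count its correction records with the help of a ghost sample. They note that the ghost sample can be dropped at the price of a weaker count.

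\subsection{Contributions}

The proofs above all control an approximation error uniformly over the sparse vectors. The proof below has no approximation error to control.
\begin{itemize}
\item The squared mean of a bounded random variable is written exactly as the expectation of a two-stage estimator (Lemma \ref{lem:est}). This scalar statement does not involve the distortion $\varepsilon$. It takes the place of both the covering estimates and the chaining.
\item Applying the estimator in every row gives the RIP (Theorem \ref{thm:rip}). A single union bound yields the factor $\varepsilon^{-2}$ and the exponential tail, directly for the sampling without replacement that \cite{W} prescribes.
\item The two deterministic steps are proved as well, so that the overhead theorem (Theorem \ref{thm:main}) rests on no compressed sensing result. These two proofs condense the arguments of \cite{Roth16,Foucart,FR,Roth18} and are not new.
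\end{itemize}

Several ideas in the probabilistic part are borrowed. Drawing random columns is Maurey's empirical method, used in \cite{RV,HR}. Assigning a row to the first scale at which an empirical mean crosses a threshold comes from \cite{HR}. Letting a first sample fix the size of a second goes back to Stein \cite{Stein}; see also \cite{DKLR}. Averaging a uniform bound over randomly drawn combinations appears in the analysis of boosting \cite{SFBL}. Lemma \ref{lem:one} is a version without replacement of a known self-normalized inequality \cite{BT}. To our knowledge, what is new is to use a product of two fresh sample means at the selected scale, and to average over the random columns instead of selecting an accurate realization.

\subsection{Notation}

We write $[n]=\{0,\ldots,n-1\}$ and $j=\sqrt{-1}$, and $\log$ is the natural logarithm. The symbols $*$, $T$, $H$ mark conjugation, transposition and both together, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The matrix $\mb{F}_{n,d}$ has entries $e^{-j2\pi rl/n}$, $r\in[n]$, $l\in[d]$. The matrix $\mb{P}_{\Omega}$ selects the rows in $\Omega$, and $\mb{x}_{\mathcal{S}}$ is $\mb{x}$ with the entries outside $\mathcal{S}$ set to zero. An $s$-sparse vector has at most $s$ non-zero entries.

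\begin{defn}[RIP constant]
For a matrix $\mb{B}$, let $\delta_{s}(\mb{B})$ be the least $\delta\geq0$ such that
\begin{equation}
\left|\|\mb{B}\mb{x}\|^{2}-\|\mb{x}\|^{2}\right|\leq\delta\|\mb{x}\|^{2}\label{eq:rip}
\end{equation}
for every $s$-sparse $\mb{x}$.
\end{defn}

Two classical facts are used without proof.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}: the mean of $\ell$ i.i.d.\ variables in $[-1,1]$ differs from its expectation by more than $t>0$ with probability at most $2e^{-\ell t^{2}/2}$.
\item \emph{Maclaurin's inequality} \cite{HLP}: if $w_{0},\ldots,w_{n-1}\geq0$ and $\Omega$ is a uniformly random $m$-element subset of $[n]$, then $\E\prod_{r\in\Omega}w_{r}\leq(\frac{1}{n}\sum_{r}w_{r})^{m}$.
\end{itemize}

\section{Channel Model and Multiuser Estimation Problem}

We recall the on-grid setting of \cite{W}. There are $M$ antennas, $N$ subcarriers and $D$ delay taps. Among $U$ users, $V$ are active, each with $L$ paths. User $u$ has the transfer matrix $\mb{F}_{N,D}\mb{X}_{u}\mb{F}_{M,M}^{H}$, where $\mb{X}_{u}\in\mathbb{C}^{D\times M}$ lists the path gains by delay and angle. The matrices $\mb{X}_{u}$ are stacked into $\bar{\mb{X}}\in\mathbb{C}^{UD\times M}$.

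User $u$ sends a signature $\mb{c}_{u}$ on a set $\mathcal{N}_{p}$ of $N_{p}\geq1$ subcarriers, and a set $\mathcal{M}_{p}$ of $M_{p}\geq1$ antennas is read. The normalized observation is $\mb{Y}=\At\bar{\mb{X}}\Ath^{H}+\mb{Z}$, where $\mb{Z}$ is noise and
\begin{align*}
\At&=N_{p}^{-1/2}\left[\operatorname{diag}(\mb{c}_{u})\mb{P}_{\mathcal{N}_{p}}\mb{F}_{N,D}\right]_{u\in[U]}\in\mathbb{C}^{N_{p}\times UD},\\
\Ath&=M_{p}^{-1/2}\,\mb{P}_{\mathcal{M}_{p}}\mb{F}_{M,M}.
\end{align*}
Vectorizing $\mb{Y}$ (the frequency-space option, F-S) or $\mb{Y}^{T}$ (the space-frequency option, S-F) gives $\mb{y}=\mb{A}\mb{x}+\mb{z}$ with
\[
(\mb{A},\mb{x})=\begin{cases}
\left(\Ath^{*}\otimes\At,\ \operatorname{vec}(\bar{\mb{X}})\right), & \text{F-S},\\
\left(\At\otimes\Ath^{*},\ \operatorname{vec}(\bar{\mb{X}}^{T})\right), & \text{S-F}.
\end{cases}
\]
The problem is to recover $\mb{x}$ from $\mb{y}$ with small $N_{p}$ and $M_{p}$.

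\section{Algorithms and Overhead Analysis Under Hierarchical Sparsity}

\subsection{Hierarchical Sparsity of the Channel}

\begin{defn}[Hi-sparsity and HiRIP constant]
Let $\mb{s}=(s_{1},s_{2},s_{3})$. A vector divided into blocks and sub-blocks is \emph{$\mb{s}$-Hi-sparse} if it has at most $s_{1}$ non-zero blocks, each block has at most $s_{2}$ non-zero sub-blocks, and each sub-block is $s_{3}$-sparse. The constant $\delta_{\mb{s}}(\mb{B})$ is the least $\delta\geq0$ for which (\ref{eq:rip}) holds for all such vectors.
\end{defn}

The three levels are angle, user and delay under F-S, and user, delay and angle under S-F. As in \cite{W}, the channel $\mb{x}$ is assumed to be $\mb{s}$-Hi-sparse with
\[
\mb{s}=\begin{cases}
(VL,K_{V},K_{L}), & \text{F-S},\\
(V,L,K_{L}), & \text{S-F}.
\end{cases}
\]
Here $K_{V}$ bounds the number of users sharing an angle. Similarly, $K_{L}$ bounds the number of paths of one user that share an angle (F-S) or a delay (S-F).

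\subsection{The Thresholding Algorithms}

Both algorithms of \cite{W} start at $\hat{\mb{x}}^{(0)}=\mb{0}$. Iteration $i$ forms
\[
\mb{v}=\hat{\mb{x}}^{(i-1)}+\mb{A}^{H}(\mb{y}-\mb{A}\hat{\mb{x}}^{(i-1)})
\]
and finds the support $\mathcal{S}'$ of a best $\mb{s}$-Hi-sparse approximation of $\mb{v}$. Hierarchical iterative hard thresholding (HiIHT) sets $\hat{\mb{x}}^{(i)}=\mb{v}_{\mathcal{S}'}$. Hierarchical hard thresholding pursuit (HiHTP) takes for $\hat{\mb{x}}^{(i)}$ a minimizer of $\|\mb{y}-\mb{A}\mb{p}\|$ over the vectors $\mb{p}$ supported in $\mathcal{S}'$.

\subsection{Error Bounds and Sufficient Overhead}

A small HiRIP constant makes both iterations contract.

\begin{thm}[Error bound; cf.\ \cite{W,Roth16}]\label{thm:rec}
Suppose that $\delta\triangleq\delta_{3\mb{s}}(\mb{A})<1/\sqrt{3}$. For all $\mb{s}$-Hi-sparse $\mb{x}$, all $\mb{z}$ and all $i\geq0$,
\begin{equation}
\|\mb{x}-\hat{\mb{x}}^{(i)}\|\leq\kappa^{i}\|\mb{x}\|+\frac{\gamma}{1-\kappa}\|\mb{z}\|,\label{eq:err}
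\end{equation}
where $\kappa<1$ and $\gamma$ are given by
\[
(\kappa,\gamma)=\begin{cases}
(\sqrt{3}\,\delta,\ 2.18), & \text{HiIHT},\\
(\sqrt{2\delta^{2}/(1-\delta^{2})},\ 5.15), & \text{HiHTP}.
\end{cases}
\]
\end{thm}
\begin{IEEEproof}
The proof is in Appendix \ref{app:rec}.
\end{IEEEproof}

The HiRIP constant of $\mb{A}$ is controlled by the RIP constants of its two factors.

\begin{lem}[cf.\ \cite{Roth18}]\label{lem:kron}
Let $\delta_{s}(\mb{B}_{1})\leq\varepsilon_{1}$ and $\delta_{t}(\mb{B}_{2})\leq\varepsilon_{2}$. If $\mb{X}$ has at most $s$ non-zero columns, all $t$-sparse, then (\ref{eq:rip}) holds for $\mb{B}=\mb{B}_{1}\otimes\mb{B}_{2}$ and $\mb{x}=\operatorname{vec}(\mb{X})$ with $\delta=\varepsilon_{1}+\varepsilon_{2}+\varepsilon_{1}\varepsilon_{2}$.
\end{lem}
\begin{IEEEproof}
We have $\mb{B}\mb{x}=\operatorname{vec}(\mb{B}_{2}\mb{X}\mb{B}_{1}^{T})$. The rows of $\mb{B}_{2}\mb{X}$ are $s$-sparse and the columns of $\mb{X}$ are $t$-sparse. Summing (\ref{eq:rip}) over these rows, and then over these columns, gives
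\[
\|\mb{B}\mb{x}\|^{2}=(1+\eta_{1})\|\mb{B}_{2}\mb{X}\|^{2}=(1+\eta_{1})(1+\eta_{2})\|\mb{X}\|^{2}
\]
for some $|\eta_{1}|\leq\varepsilon_{1}$ and $|\eta_{2}|\leq\varepsilon_{2}$.
\end{IEEEproof}

\begin{defn}[The design of \cite{W}]\label{def:design}
Let $UD\leq N$, and let $\mb{c}\in\mathbb{C}^{N}$ have entries $c_{r}$ of modulus one. The sets $\mathcal{N}_{p}\subseteq[N]$ and $\mathcal{M}_{p}\subseteq[M]$ are uniformly random subsets of sizes $N_{p}$ and $M_{p}$. On subcarrier $r\in\mathcal{N}_{p}$, user $u$ sends $c_{r}e^{-j2\pi uDr/N}$.
\end{defn}

With these signatures,
\begin{equation}
\At=N_{p}^{-1/2}\,\mb{P}_{\mathcal{N}_{p}}\operatorname{diag}(\mb{c})\mb{F}_{N,UD}.\label{eq:At}
\end{equation}
We can now state the main theorem.

\begin{thm}[{Overhead; \cite[Theorem 9]{W}}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\delta_{\tau},\delta_{\theta}>0$ satisfy $\delta_{\tau}+\delta_{\theta}+\delta_{\tau}\delta_{\theta}<1/\sqrt{3}$. In Definition \ref{def:design}, take
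\begin{align*}
N_{p}&\geq\min\{3C\delta_{\tau}^{-2}K_{V}K_{L}\log^{4}N,\ N\},\\
M_{p}&\geq\min\{9C\delta_{\theta}^{-2}VL\log^{4}M,\ M\}
\end{align*}
for the F-S option, or
\begin{align*}
N_{p}&\geq\min\{9C\delta_{\tau}^{-2}VL\log^{4}N,\ N\},\\
M_{p}&\geq\min\{3C\delta_{\theta}^{-2}K_{L}\log^{4}M,\ M\}
\end{align*}
for the S-F option. Then, with probability greater than $1-M^{-\log^{3}M}-N^{-\log^{3}N}$,
\begin{equation}
\delta_{3\mb{s}}(\mb{A})\leq\delta_{\tau}+\delta_{\theta}+\delta_{\tau}\delta_{\theta},\label{eq:hirip}
\end{equation}
and both algorithms obey (\ref{eq:err}) for all $\mb{s}$-Hi-sparse $\mb{x}$, all $\mb{z}$ and all $i\geq0$.
\end{thm}
\begin{IEEEproof}
Appendix \ref{app:main} deduces this from Theorem \ref{thm:rip} below.
\end{IEEEproof}

Two points concern the comparison with \cite{W}.
\begin{itemize}
\item The HiHTP rate is printed in \cite[Theorem 6]{W} as $\sqrt{2\delta/(1-\delta^{2})}$. A square appears to be missing, since this number exceeds one for $\delta>\sqrt{2}-1$. Our rate is no larger, so (\ref{eq:err}) implies the printed bound whenever $\delta<\sqrt{2}-1$. Replacing $C$ by $4C$ lets us halve $\delta_{\tau}$ and $\delta_{\theta}$, which forces $\delta<1/(2\sqrt{3})<\sqrt{2}-1$. Thus Theorem \ref{thm:main} holds under either reading.
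\item The Fourier RIP cannot be bypassed. Under F-S, taking $\bar{\mb{X}}$ with a single non-zero row shows that $\delta_{3VL}(\Ath^{*})\leq\delta_{3\mb{s}}(\mb{A})$, because the columns of $\At$ have unit norm.
\end{itemize}

\section{Restricted Isometry by Unbiased Estimation}

In this section $\Omega$ is a uniformly random $m$-element subset of $[n]$. For $\mb{h}\in\mathbb{R}^{n}$, put
\[
\av{\mb{h}}=\frac{1}{n}\sum_{r\in[n]}h_{r},\qquad\av{\mb{h}}_{\Omega}=\frac{1}{m}\sum_{r\in\Omega}h_{r}.
\]
Functions of vectors, such as $\mb{h}^{2}$, are taken entrywise.

\subsection{Sampling a Fixed Vector}

The first lemma needs no bound on the entries of the vector, so nothing will have to be truncated.

\begin{lem}\label{lem:one}
Let $\mb{h}\in\mathbb{R}^{n}$ and $t>0$. With probability at least $1-2e^{-t}$,
\[
|\av{\mb{h}}_{\Omega}-\av{\mb{h}}|\leq\frac{\av{\mb{h}^{2}}_{\Omega}+\av{\mb{h}^{2}}}{2}+\frac{t}{m}.
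\]
\end{lem}
\begin{IEEEproof}
For real $y$, the two numbers $1\pm y+y^{2}/2$ are positive and have product $1+y^{4}/4\geq1$. Together with $1+a\leq e^{a}$, this gives
\[
e^{y-y^{2}/2}\leq(1-y+y^{2}/2)^{-1}\leq1+y+y^{2}/2.
\]
Hence, by Maclaurin's inequality,
\begin{align*}
\E\,e^{m\av{\mb{h}-\mb{h}^{2}/2}_{\Omega}}&\leq\E\prod_{r\in\Omega}(1+h_{r}+h_{r}^{2}/2)\\
&\leq\left(1+\av{\mb{h}+\mb{h}^{2}/2}\right)^{m}\leq e^{m\av{\mb{h}+\mb{h}^{2}/2}}.
\end{align*}
Apply Markov's inequality, and repeat with $-\mb{h}$.
\end{IEEEproof}

\subsection{Estimating a Squared Mean}

The product of two independent means of $k$ samples estimates a squared mean $|\mu|^{2}$ without bias, for any $k$. The union bound below will charge $k$ times its second moment, which is at most $k(|\mu|^{2}+1/k)^{2}$. This is of order $|\mu|^{2}$ when $k$ is of order $|\mu|^{-2}$. We let a preliminary sample find such a $k$.

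\begin{lem}\label{lem:est}
Let $J\geq1$ be an integer, $R=2^{J-1}$ and $\mathcal{K}=\{1,2,4,\ldots,R\}$. There are functions $\phi_{k}:\mathbb{C}^{14Jk}\to\mathbb{R}$, $k\in\mathcal{K}$, with the following property. For any i.i.d.\ complex variables $\xi_{1},\xi_{2},\ldots$ with $|\xi_{i}|\leq1$ and mean $\mu$, the values $\Phi_{k}=\phi_{k}(\xi_{1},\ldots,\xi_{14Jk})$ satisfy
\begin{equation}
\sum_{k\in\mathcal{K}}\E\,\Phi_{k}=|\mu|^{2},\qquad\sum_{k\in\mathcal{K}}k\,\E\,\Phi_{k}^{2}\leq38|\mu|^{2}+\frac{20}{R}.\label{eq:est}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $T_{k}$ be the mean of the first $12Jk$ samples, and let $Y_{k}$ and $Z_{k}$ be the means of the next two blocks of $k$ samples. Let $\sigma$ be the least $k\in\mathcal{K}$ with $|T_{k}|\geq2/\sqrt{k}$, or $\sigma=R$ if there is none. Define
\[
\Phi_{k}=\mb{1}\{\sigma=k\}\operatorname{Re}(Y_{k}Z_{k}^{*}).
\]
This rule does not refer to the distribution of the samples. The event $\{\sigma=k\}$ is determined by the first $12Jk$ samples, so this event, $Y_{k}$ and $Z_{k}$ are independent. Therefore $\E\,\Phi_{k}=\Prob(\sigma=k)|\mu|^{2}$, which proves the identity. Since $\E|Y_{k}|^{2}=\E|Z_{k}|^{2}\leq|\mu|^{2}+1/k$, independence also gives
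\[
\sum_{k\in\mathcal{K}}k\,\E\,\Phi_{k}^{2}\leq\E\,G,\qquad G\triangleq(\sigma|\mu|^{2}+1)(|\mu|^{2}+1/\sigma).
\]

Apply Hoeffding's inequality to the real and imaginary parts of each $T_{k}$. Outside an event of probability at most $4Je^{-3J}\leq4^{-J}=1/(4R^{2})$, we have $|T_{k}-\mu|\leq1/\sqrt{k}$ for all $k\in\mathcal{K}$. In that case:
\begin{itemize}
\item If $\sigma>1$, the threshold was missed at $\sigma/2$, so $|\mu|\leq3/\sqrt{\sigma/2}$. Thus $\sigma|\mu|^{2}\leq18$, which is also true if $\sigma=1$.
\item If $\sigma<R$, the threshold was met at $\sigma$, so $|\mu|\geq1/\sqrt{\sigma}$. Thus $1/\sigma\leq|\mu|^{2}+1/R$, which is also true if $\sigma=R$.
\end{itemize}
Together these give $G\leq19(2|\mu|^{2}+1/R)$. As $G\leq4R$ always, the exceptional event adds at most $1/R$ to $\E\,G$.
\end{IEEEproof}

\subsection{Sampling All Sparse Vectors}

\begin{thm}\label{thm:rip}
Let $\mb{W}\in\mathbb{C}^{n\times d}$ have entries of modulus one and satisfy $\mb{W}^{H}\mb{W}=n\mb{I}_{d}$. Let $s\geq1$, $0<\varepsilon<1$, $\beta\geq0$ and $J=\lceil\log_{2}(4s)\rceil$. If
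\begin{equation}
m\geq28\,(80/\varepsilon)^{2}\,s\left(J^{2}\log(8n)+\beta\right),\label{eq:m}
\end{equation}
then $\delta_{s}(m^{-1/2}\mb{P}_{\Omega}\mb{W})\leq\varepsilon$ with probability greater than $1-e^{-\beta}$.
\end{thm}
\begin{IEEEproof}
Put $\lambda=\varepsilon/80$, and take $R$, $\mathcal{K}$ and $\phi_{k}$ from Lemma \ref{lem:est}. Note that $R\geq2s$.

\emph{The union bound.} Let $\mathcal{W}$ consist of the columns of $\mb{W}$ multiplied by $\pm1$ and $\pm j$, so that $|\mathcal{W}|\leq4d\leq4n$. A \emph{test vector of scale $k$} is a vector
\[
\mb{h}=\phi_{k}(\mb{w}_{1},\ldots,\mb{w}_{14Jk})\in\mathbb{R}^{n},\qquad\mb{w}_{i}\in\mathcal{W},
\]
with $\phi_{k}$ applied in each row. There are at most $(4n)^{14Jk}$ of them. Apply Lemma \ref{lem:one} to $\lambda k\mb{h}$ with $t=14Jk\log(8n)+\beta$. The failure probabilities of all test vectors sum to at most $2e^{-\beta}\sum_{k\in\mathcal{K}}2^{-14Jk}<e^{-\beta}$. So, with probability greater than $1-e^{-\beta}$, every test vector of every scale $k$ satisfies
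\begin{multline}
|\av{\mb{h}}_{\Omega}-\av{\mb{h}}|\leq\frac{\lambda k}{2}\left(\av{\mb{h}^{2}}_{\Omega}+\av{\mb{h}^{2}}\right)\\
+\frac{14J\log(8n)+\beta/k}{\lambda m}.\label{eq:test}
\end{multline}
Fix any $\Omega$ with this property.

\emph{The average.} Let $\mb{x}\neq\mb{0}$ be $s$-sparse, scaled so that $\sum_{l}(|\operatorname{Re}x_{l}|+|\operatorname{Im}x_{l}|)=1$. We must compare
\begin{align*}
q&\triangleq\av{|\mb{W}\mb{x}|^{2}}=\|\mb{x}\|^{2},\\
Q&\triangleq\av{|\mb{W}\mb{x}|^{2}}_{\Omega}=\|m^{-1/2}\mb{P}_{\Omega}\mb{W}\mb{x}\|^{2}.
\end{align*}
By the Cauchy--Schwarz inequality, $q\geq1/(2s)\geq1/R$.

The scaling makes $\mb{W}\mb{x}$ a convex combination of elements of $\mathcal{W}$. Draw $\mb{w}_{1},\mb{w}_{2},\ldots$ independently from $\mathcal{W}$ with the weights of this combination, and let $\mb{h}_{k}=\phi_{k}(\mb{w}_{1},\ldots,\mb{w}_{14Jk})$. From here on, $\E$ refers to this draw only. In row $r$ the samples are i.i.d.\ with modulus one and mean $(\mb{W}\mb{x})_{r}$. Hence (\ref{eq:est}) gives, entrywise,
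\[
\sum_{k\in\mathcal{K}}\E\,\mb{h}_{k}=|\mb{W}\mb{x}|^{2},\quad\sum_{k\in\mathcal{K}}k\,\E\,\mb{h}_{k}^{2}\leq38|\mb{W}\mb{x}|^{2}+\frac{20}{R}.
\]
Every realization of $\mb{h}_{k}$ is a test vector and so obeys (\ref{eq:test}). Taking expectations and summing over the $J$ scales,
\begin{align*}
|Q-q|&\leq\sum_{k\in\mathcal{K}}\E\,|\av{\mb{h}_{k}}_{\Omega}-\av{\mb{h}_{k}}|\\
&\leq\lambda\Big(19Q+19q+\frac{20}{R}\Big)+\frac{14J^{2}\log(8n)+2\beta}{\lambda m}.
\end{align*}
By (\ref{eq:m}), the last fraction is at most $\lambda/(2s)\leq\lambda q$. Therefore
\[
|Q-q|\leq\lambda(19Q+40q)\leq19\lambda|Q-q|+59\lambda q.
\]
With $\lambda=\varepsilon/80$ and $\varepsilon<1$, this yields $|Q-q|\leq\varepsilon q$.
\end{IEEEproof}

\section{Conclusion}

The overhead theorem of \cite{W} was proved in full from the inequalities of Hoeffding and Maclaurin. The sampling error $\av{\mb{h}}_{\Omega}-\av{\mb{h}}$ is linear in $\mb{h}$, so an unbiased estimate of $|\mb{W}\mb{x}|^{2}$ can do the work of an accurate one. This is why no chain of finer approximations is needed. The constants were not optimized, and the result is a scaling law rather than a numerical design rule.

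\appendices

\section{Proof of Theorem \ref{thm:rec}}\label{app:rec}

Consider one iteration, from $\mb{p}=\hat{\mb{x}}^{(i-1)}$ to $\mb{p}'=\hat{\mb{x}}^{(i)}$. Put $a=\|\mb{p}-\mb{x}\|$, $a'=\|\mb{p}'-\mb{x}\|$ and $\nu=\sqrt{1+\delta}\,\|\mb{z}\|$. It suffices to show $a'\leq\kappa a+\gamma\|\mb{z}\|$, since (\ref{eq:err}) then follows by induction.

Let $\mathcal{S}=\operatorname{supp}(\mb{x})$ and $\mathcal{U}=\mathcal{S}\cup\mathcal{S}'\cup\operatorname{supp}(\mb{p})$. Every vector supported in $\mathcal{U}$ is $3\mb{s}$-Hi-sparse. Thus the Gram matrix of the columns of $\mb{A}$ indexed by $\mathcal{U}$ has its eigenvalues in $[1-\delta,1+\delta]$. The error after a gradient step from a vector $\mb{b}$ is
\begin{align*}
\mb{g}(\mb{b})&\triangleq\mb{b}+\mb{A}^{H}(\mb{y}-\mb{A}\mb{b})-\mb{x}\\
&=(\mb{I}-\mb{A}^{H}\mb{A})(\mb{b}-\mb{x})+\mb{A}^{H}\mb{z}.
\end{align*}
For $\mb{b}$ supported in $\mathcal{U}$ it follows that
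\begin{equation}
\|\mb{g}(\mb{b})_{\mathcal{U}}\|\leq\delta\|\mb{b}-\mb{x}\|+\nu.\label{eq:grad}
\end{equation}

Outside $\mathcal{S}'$, the new error $\mb{p}'-\mb{x}$ equals $-\mb{x}_{\mathcal{S}\setminus\mathcal{S}'}$. The optimality of $\mathcal{S}'$ for $\mb{v}=\mb{x}+\mb{g}(\mb{p})$ gives $\|\mb{v}_{\mathcal{S}}\|\leq\|\mb{v}_{\mathcal{S}'}\|$, and so $\|\mb{v}_{\mathcal{S}\setminus\mathcal{S}'}\|\leq\|\mb{v}_{\mathcal{S}'\setminus\mathcal{S}}\|=\|\mb{g}(\mb{p})_{\mathcal{S}'\setminus\mathcal{S}}\|$. By the triangle inequality and (\ref{eq:grad}),
\begin{align}
\|\mb{x}_{\mathcal{S}\setminus\mathcal{S}'}\|&\leq\|\mb{g}(\mb{p})_{\mathcal{S}'\setminus\mathcal{S}}\|+\|\mb{g}(\mb{p})_{\mathcal{S}\setminus\mathcal{S}'}\|\nonumber\\
&\leq\sqrt{2}\,(\delta a+\nu).\label{eq:off}
\end{align}

For HiIHT, $\mb{p}'-\mb{x}$ agrees with $\mb{g}(\mb{p})$ on $\mathcal{S}'$. Then (\ref{eq:grad}) and (\ref{eq:off}) give $a'\leq\sqrt{3}(\delta a+\nu)$. This is the claim, because $\sqrt{3(1+\delta)}<(3+\sqrt{3})^{1/2}<2.18$.

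For HiHTP, the normal equations show that $\mb{p}'-\mb{x}$ agrees with $\mb{g}(\mb{p}')$ on $\mathcal{S}'$. By (\ref{eq:grad}), (\ref{eq:off}) and the triangle inequality in $\mathbb{R}^{3}$,
\begin{align*}
a'&\leq\sqrt{(\delta a'+\nu)^{2}+2(\delta a+\nu)^{2}}\\
&\leq\delta\sqrt{a'^{2}+2a^{2}}+\sqrt{3}\,\nu.
\end{align*}
The function $t\mapsto t-\delta\sqrt{t^{2}+2a^{2}}$ vanishes at $t=\kappa a$ and has slope at least $1-\delta$. Hence $a'\leq\kappa a+\sqrt{3}\,\nu/(1-\delta)$. This is the claim, because $(3+\sqrt{3})^{1/2}/(1-1/\sqrt{3})<5.15$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Take $\beta=\log^{4}n$ in Theorem \ref{thm:rip}. We may assume $s\leq n$, since $\delta_{s}=\delta_{n}$ for larger $s$. For $n\geq2$ we then have $J^{2}\log(8n)=O(\log^{4}n)$. If $m=n$, which covers the case $n=1$, the sampled matrix is an exact isometry. So there is a universal $C_{1}$ such that
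\begin{equation}
m\geq\min\{C_{1}\varepsilon^{-2}s\log^{4}n,\ n\}\label{eq:log4}
\end{equation}
implies $\delta_{s}(m^{-1/2}\mb{P}_{\Omega}\mb{W})\leq\varepsilon$ with probability greater than $1-n^{-\log^{3}n}$.

We apply this to $\Ath^{*}$, with $\mb{W}=\mb{F}_{M,M}^{*}$ and $\varepsilon=\delta_{\theta}$. By (\ref{eq:At}) it also applies to $\At$, with $\mb{W}=\operatorname{diag}(\mb{c})\mb{F}_{N,UD}$ and $\varepsilon=\delta_{\tau}$. The sparsity orders depend on the option.
\begin{itemize}
\item Under F-S, a $3\mb{s}$-Hi-sparse vector is the vectorization of a $UD\times M$ matrix with at most $3VL$ non-zero columns, each $9K_{V}K_{L}$-sparse. We use order $3VL$ for $\Ath^{*}$ and order $9K_{V}K_{L}$ for $\At$.
\item Under S-F, it is the vectorization of an $M\times UD$ matrix with at most $9VL$ non-zero columns, each $3K_{L}$-sparse. We use order $9VL$ for $\At$ and order $3K_{L}$ for $\Ath^{*}$.
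\end{itemize}
With $C=3C_{1}$, the hypotheses give (\ref{eq:log4}) in each case. Both RIP bounds therefore hold with probability greater than $1-M^{-\log^{3}M}-N^{-\log^{3}N}$. On that event, Lemma \ref{lem:kron} gives (\ref{eq:hirip}), and Theorem \ref{thm:rec} gives (\ref{eq:err}).

\begin{thebibliography}{99}

\bibitem{W} G.~Wunder, S.~Stefanatos, A.~Flinth, I.~Roth, and G.~Caire, ``Low-overhead hierarchically-sparse channel estimation for multiuser wideband massive MIMO,'' arXiv:1806.00815, 2018.

\bibitem{Roth16} I.~Roth, M.~Kliesch, A.~Flinth, G.~Wunder, and J.~Eisert, ``Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements,'' arXiv:1612.07806, 2016.

\bibitem{Foucart} S.~Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, pp.~2543--2563, 2011.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

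\bibitem{Roth18} I.~Roth, A.~Flinth, R.~Kueng, J.~Eisert, and G.~Wunder, ``Hierarchical restricted isometry property for Kronecker product measurements,'' arXiv:1801.10433, 2018.

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.

\bibitem{Dirksen} S.~Dirksen, ``Tail bounds via generic chaining,'' arXiv:1309.3522, 2013.

\bibitem{Bourgain} J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116. Springer, 2014.

\bibitem{HR} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' arXiv:1507.01768, 2015.

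\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C. Jung, and H.~Rauhut, ``Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs,'' arXiv:2005.06994, 2020.

\bibitem{BIK} W.~Burstein, A.~Iosevich, and B.~Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.

\bibitem{Stein} C.~Stein, ``A two-sample test for a linear hypothesis whose power is independent of the variance,'' \emph{Ann. Math. Statist.}, vol.~16, 1945.

\bibitem{DKLR} P.~Dagum, R.~Karp, M.~Luby, and S.~Ross, ``An optimal algorithm for Monte Carlo estimation,'' \emph{SIAM J. Comput.}, vol.~29, 2000.

\bibitem{SFBL} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee, ``Boosting the margin: A new explanation for the effectiveness of voting methods,'' \emph{Ann. Statist.}, vol.~26, 1998.

\bibitem{BT} B.~Bercu and A.~Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol.~18, 2008.

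\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952, Theorem~52.

\end{thebibliography}

\end{document}
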